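\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\boxop}{\operatorname{box}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Three-Objective Integral R2 Subset Selection:\\ NP-Hardness without a Scaffold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing $k$ points of a Pareto-front approximation so as to minimize the integral $R_2$ indicator is NP-hard in three objectives. Emmerich proved this by means of a perspective transformation and a lattice scaffold of weighted anchored boxes. We give a shorter proof that uses neither. A point $v$ of the triangular grid $v_1+v_2+v_3=m$ is represented by the anchored box with sides $\eps^{v_1},\eps^{v_2},\eps^{v_3}$. These boxes have equal volume, and two of them at grid distance $d$ share an $\eps^d$-fraction of it. One auxiliary point and an affine substitution turn their union volume into an $R_2$ improvement, up to a controlled error. We also prove the hardness of the required grid problem, so the only external ingredient is the NP-hardness of Clique. The same reduction shows that the selection problem is W[1]-hard with parameter $k$.
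\end{abstract}

\section{Introduction}

A multiobjective optimizer usually returns more solutions than anyone can examine, and a quality indicator is then used to decide which $k$ of them to keep. The integral $R_2$ indicator scores a finite set $S\subset\RR^3_{>0}$ of loss vectors by
\[
 R_2(S)=\int_{\Delta_2}\min_{p\in S}\max_{i=1,2,3}w_ip_i\dd w,
\]
where $\Delta_2$ is the simplex of weights. The task is to find a $k$-subset of the candidates with the smallest score. With two objectives this takes polynomial time~\cite{Em2}. With three objectives it is NP-hard, by a theorem of Emmerich~\cite[Theorem~6.9]{Em3}.

The contribution of this paper is a simpler proof of that theorem, based on two observations. The first is that a point which beats $(1,1,1)$ only near a corner of $\Delta_2$ improves the indicator by almost exactly the volume of an anchored box. The second is that anchored boxes of equal volume and very different shapes are almost disjoint. If the logarithms of the side lengths are the coordinates of grid points, a large union therefore corresponds to grid points that are far apart. Finding such points is an independent-set problem.

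Section~\ref{sec:related} compares this argument with earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:corner} proves the first observation. Section~\ref{sec:hardness} proves the second and completes the reduction. Section~\ref{sec:algorithms} records consequences for algorithms.

\section{Related work and research gap}\label{sec:related}

The integral form of the $R_2$ indicator was studied by Sch\"apermeier and Kerschke~\cite{SK} and by Jaszkiewicz and Zielniewicz~\cite{JZ}. For a given three-objective set of $n$ points it can be evaluated with $O(n\log n)$ operations~\cite{EmBox}.

To our knowledge, the only earlier hardness proof for subset selection is that of~\cite{Em3}. It first rewrites the indicator as an integral over the complement of a union of anchored boxes, with density $(x_1+x_2+x_3)^{-4}$. It then adapts the hypervolume reduction of Bringmann, Cabello, and Emmerich~\cite{BCE}, in which a full lattice layer of boxes serves as a scaffold and optional boxes protrude slightly from it. One has to determine the protruding regions, classify their intersections, show that their weighted measures agree, and prove that no scaffold box is worth giving up. The source problem is Independent Set on induced subgraphs of the triangular grid, whose hardness rests on planar vertex cover, grid drawings, and local rerouting.

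We keep the Tchebycheff shadows of~\cite{Em3}, and the plan of~\cite{BCE,Em3} to encode conflicts in the triangular grid by overlaps of anchored boxes. What changes is the encoding. A single point replaces the scaffold, ordinary volume replaces the weighted measure, and the one identity~\eqref{eq:overlap} describes all pairwise overlaps.

The other ingredients also have precedents. Exponentially spaced anchored boxes of equal volume occur in hardness proofs for empty-box problems~\cite{GKWW,GK}. The small overlap of differently shaped anchored boxes is used in the approximation scheme of~\cite{BCE}. Bhore, Chan, and Manurangsi~\cite[Section~6.1.2]{BCM} encode independent sets by unit-volume boxes that are not anchored. Finally, Lemma~\ref{lem:source} is an instance of the method of grid tiling with inequalities~\cite{MS}, \cite[Chapter~14]{Cygan}, shortened by the familiar device of arranging inequalities in a cycle.

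\section{Preliminaries and problem setting}\label{sec:prelim}

All objectives are minimized, and the ideal point is the origin. We equip
\[
 \Delta_2=\{w\in\RR^3_{\geq0}:w_1+w_2+w_3=1\}
\]
with the measure $\dd w=\dd w_1\dd w_2$, of total mass $1/2$. For the normalized indicator, all values and thresholds are doubled.

\begin{definition}[Integral $R_2$ value]
For $p\in\RR^3_{>0}$ and a nonempty finite set $S\subset\RR^3_{>0}$, put
\[
 g_p(w)=\max_i w_ip_i,\qquad
 \tau_S(w)=\min_{p\in S}g_p(w),\qquad
 R_2(S)=\int_{\Delta_2}\tau_S(w)\dd w.
\]
\end{definition}

\begin{problem}[Three-objective integral $R_2$ subset selection]\label{prob:r2}
The input is a finite set $P\subset\mathbb{Q}^3_{>0}$ of mutually nondominated points, a positive integer $k$, and a rational number $T$. Is there a set $S\subseteq P$ with $|S|=k$ and $R_2(S)\leq T$?
\end{problem}

\subsection{Baseline improvements}

Our baseline is the point $o=(1,1,1)$. We need the two values
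\begin{equation}\label{eq:values}
 \int_{\Delta_2}w_1\dd w=\frac16,
 \qquad
 R_2(\{o\})=\frac{11}{36}.
\end{equation}
Both hold because the mean of a linear function on a triangle is its mean over the vertices. For the second, the orderings of the coordinates cut $\Delta_2$ into six triangles, and on each of them $g_o$ is linear with vertex values $1,\frac12,\frac13$.

\begin{definition}[Improvement and Tchebycheff shadow]
The improvement of a set $S$ and the shadow of a point $p$ are
\begin{align*}
 I(S)&=R_2(\{o\})-R_2(\{o\}\cup S),\\
 E_p&=\{(w_1,w_2,t):w\in\Delta_2,\ g_p(w)\leq t<g_o(w)\}.
\end{align*}
\end{definition}

Above a fixed weight $w$, the shadows of the points of $S$ together fill the interval $[\tau_{\{o\}\cup S}(w),g_o(w))$. Integrating its length gives
\begin{equation}\label{eq:shadow}
 I(S)=\vol\Bigl(\bigcup_{p\in S}E_p\Bigr).
\end{equation}

\section{A corner representation by ordinary anchored boxes}\label{sec:corner}

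For $a\in\RR^3_{>0}$ and a finite set $C\subset\RR^3_{>0}$, write
\[
 \boxop(a)=\prod_{i=1}^3[0,a_i],\qquad
 U(C)=\bigcup_{a\in C}\boxop(a),\qquad
 p(a)=\Bigl(\frac1{a_1},\frac1{a_2},\frac1{1+a_3}\Bigr).
\]
When $a$ is small, $p(a)$ is much worse than $o$ in two objectives and slightly better in the third. Its shadow then lies near the corner $w=(0,0,1)$.

\begin{lemma}[Corner representation]\label{lem:corner}
Let $0<\eta<1/3$, and let $C\subset(0,\eta]^3$ be finite. Then
\[
 (1-9\eta)\vol U(C)\;\leq\; I(p(C))\;\leq\;\vol U(C).
\]
\end{lemma}

\begin{proof}
For $a\in C$ and $w\in\Delta_2$, the condition $g_{p(a)}(w)\leq t$ reads
\[
 w_1\leq ta_1,\qquad w_2\leq ta_2,\qquad w_3-t\leq ta_3.
\]
It implies $w_1,w_2\leq t$, so the remaining condition $t<g_o(w)$ becomes $t<w_3$. Substitute $z=(w_1,w_2,w_3-t)$. The map $(w_1,w_2,t)\mapsto z$ is affine with determinant $-1$, and $t=1-z_1-z_2-z_3$. It sends $E_{p(a)}$ onto
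\[
 F_a=\bigl\{z\in\RR^3_{\geq0}:\ z_3>0,\ \ z_i\leq(1-z_1-z_2-z_3)\,a_i\ \text{ for }i=1,2,3\bigr\}.
\]
(Every $z\in F_a$ has $t>0$ and $w_3=t+z_3>0$, so it does come from a weight in $\Delta_2$.)

The factor $1-z_1-z_2-z_3$ is at most $1$, so $F_a\subseteq\boxop(a)$. On $\boxop(a)$ it is at least $1-3\eta$, so $F_a$ contains the scaled box $(1-3\eta)\boxop(a)$ apart from its face $z_3=0$. Up to a null set, therefore,
\[
 (1-3\eta)\,U(C)\subseteq\bigcup_{a\in C}F_a\subseteq U(C).
\]
Take volumes, and use \eqref{eq:shadow} and $(1-3\eta)^3\geq1-9\eta$.
\end{proof}

\section{NP-hardness in three objectives}\label{sec:hardness}

\subsection{The source problem}

We represent the triangular grid and its distance by
\[
 H_m=\{v\in\mathbb{Z}^3:v_1+v_2+v_3=m\},\qquad d(u,v)=\max_i|u_i-v_i|.
\]
For $u,v\in H_m$, the three differences $u_i-v_i$ sum to zero, so the positive ones sum to $d(u,v)$. Hence
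\begin{equation}\label{eq:distance}
 \sum_{i=1}^3\max\{u_i,v_i\}=m+d(u,v).
\end{equation}
A subset of $H_m$ is \emph{$r$-scattered} if any two distinct points in it have distance at least $r$.

\begin{problem}[Scattered set in the triangular grid]\label{prob:scattered}
The input is a finite set $A\subset H_m$ and positive integers $r,\ell$, with all numbers written in unary. Does $A$ have an $r$-scattered subset of size $\ell$?
\end{problem}

The case $r=2$ is Independent Set on induced subgraphs of the triangular grid. It is NP-hard, on grids of polynomial size, by~\cite[Lemma~3.1 and its proof]{BCE}. This is the starting point of~\cite{Em3}, and a reader who accepts it can go directly to Section~\ref{sec:boxes}. Allowing arbitrary $r$ lets us replace the citation by a short proof.

\begin{lemma}[Hardness of the source problem]\label{lem:source}
Problem~\ref{prob:scattered} is NP-hard.
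\end{lemma}

\begin{proof}
We reduce from the NP-hard Clique problem~\cite{Karp}: given a simple graph $G$ on $\{1,\ldots,n\}$ and a positive integer $h\leq n$, decide whether $G$ has $h$ pairwise adjacent vertices. Put $N=5n$, $r=3N$, and $\ell=4h^2$.

Call $(i,j)\in\{1,\ldots,2h\}^2$ the \emph{site} in column $i$ and row $j$. A \emph{label} for this site is a pair $(x,y)$ of vertices of $G$ that are equal if $i\equiv j\pmod h$, and adjacent otherwise. For every site and each of its labels, let $A\subset H_0$ contain the point
\[
 N\,(3i-j,\ 3j-i,\ -2i-2j)+(\hat x,\ \hat y,\ -\hat x-\hat y),
\]
where
\[
 \hat x=\begin{cases}x,&j\leq h,\\-x,&j>h,\end{cases}
 \qquad
 \hat y=\begin{cases}-y,&i\leq h,\\y,&i>h.\end{cases}
\]
This gives at most $4h^2n^2$ points, with coordinates of magnitude $O(hn)$.

Compare a point at site $(i,j)$ with a second point, marked by primes, at site $(i+\alpha,j+\beta)$. Their difference is $N(3\alpha-\beta,\,3\beta-\alpha,\,-2\alpha-2\beta)$, up to an error of at most $4n<N$ in each coordinate. Up to exchanging the two points, there are three cases.
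\begin{itemize}
\item If $\alpha=\beta=0$, the distance is less than $r$.
\item If $(\alpha,\beta)=(1,0)$, the main term is $N(3,-1,-2)$. Only the first coordinate can reach $r$ in absolute value, and it does so exactly when $\hat x\leq\hat x'$. In the same way, for $(\alpha,\beta)=(0,1)$ the distance is at least $r$ exactly when $\hat y\leq\hat y'$.
\item If $|\alpha|+|\beta|\geq2$, then $|\alpha+\beta|\geq2$ or $|\alpha-\beta|\geq2$. The third coordinate of the main term is $-2N(\alpha+\beta)$, and its first two differ by $4N(\alpha-\beta)$. So one of them has absolute value at least $4N$, and the distance exceeds $r$.
\end{itemize}
There are $\ell$ sites. An $r$-scattered subset of size $\ell$ is thus a choice of one label per site such that $\hat x$ is nondecreasing in $i$ along each row, and $\hat y$ is nondecreasing in $j$ along each column.

Given a clique $c_1,\ldots,c_h$, put $c_{i+h}=c_i$ and give site $(i,j)$ the label $(c_j,c_i)$. Then $\hat x$ is constant along rows and $\hat y$ along columns, as required.

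Conversely, take such a choice of labels. For $i\leq h$, walk along the sides of the square
\[
 (i,i)\to(i+h,i)\to(i+h,i+h)\to(i,i+h)\to(i,i),
\]
reading $x$ on the horizontal sides and $y$ on the vertical sides. By the choice of signs, the value read never decreases along a side. At the corners $x=y$. Since the walk is closed, the value is a constant $c_i$. For $i<j\leq h$, the site $(i+h,j)$ lies on a vertical side of square $i$ and on a horizontal side of square $j$. Its label is therefore $(c_j,c_i)$, and these vertices are adjacent because $i+h\not\equiv j\pmod h$. So $c_1,\ldots,c_h$ is a clique.
\end{proof}

\subsection{The equal-volume boxes}\label{sec:boxes}

Fix an instance $(A,r,\ell)$ of Problem~\ref{prob:scattered}. Translate $A$ along $(1,1,1)$ so that the smallest coordinate occurring in it is $r$, and let $m$ be the new coordinate sum. Put
\[
 \eps=\frac1{11\ell^2},\qquad \eta=\eps^r,\qquad
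 a(v)=(\eps^{v_1},\eps^{v_2},\eps^{v_3})\in(0,\eta]^3\quad(v\in A).
\]
Every box $\boxop(a(v))$ has volume $\eps^m$, and \eqref{eq:distance} gives
\begin{equation}\label{eq:overlap}
 \vol\bigl(\boxop(a(u))\cap\boxop(a(v))\bigr)
 =\prod_{i=1}^3\eps^{\max\{u_i,v_i\}}
 =\eps^{m+d(u,v)}.
\end{equation}

\begin{lemma}[Scattered sets and volume]\label{lem:gap}
Let $Y\subseteq A$ have $\ell$ elements.
\begin{enumerate}[label=(\alph*)]
\item If $Y$ is $r$-scattered, then $\vol U(a(Y))\geq(\ell-\ell^2\eta)\,\eps^m$.
\item Otherwise, $\vol U(a(Y))\leq(\ell-11\ell^2\eta)\,\eps^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The volumes of the $\ell$ boxes sum to $\ell\eps^m$. The volume of the union is at least this sum minus all pairwise overlaps, and at most this sum minus any one overlap. In case~(a), each of the fewer than $\ell^2$ overlaps is at most $\eps^{m+r}=\eta\eps^m$, by \eqref{eq:overlap}. In case~(b), some overlap is at least $\eps^{m+r-1}=11\ell^2\eta\eps^m$.
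\end{proof}

\subsection{Reduction to integral \texorpdfstring{$R_2$}{R2} subset selection}

\begin{theorem}[NP-hardness in three objectives]\label{thm:main}
Problem~\ref{prob:r2} is NP-hard under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
With the notation of Section~\ref{sec:boxes}, map the instance $(A,r,\ell)$ to
\[
 P=\{o\}\cup p(a(A)),\qquad k=\ell+1,\qquad
 T=\frac{11}{36}-(\ell-10\ell^2\eta)\,\eps^m.
\]
Explicitly, the candidates other than $o=(1,1,1)$ are
\[
 p(a(v))=\Bigl(\eps^{-v_1},\ \eps^{-v_2},\ \frac1{1+\eps^{v_3}}\Bigr),\qquad v\in A.
\]
All exponents are polynomially bounded, so the instance can be computed in polynomial time.

The $i$th coordinate of $p(a(v))$ is strictly increasing in $v_i$, and all $v\in A$ have the same coordinate sum. Hence these candidates are distinct and mutually nondominated. Each is worse than $o$ in the first objective and better in the third, so $P$ is a valid input.

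Let $S\subseteq P$ have $k$ elements. Note that $\eta\leq1/11$, and that $T<11/36$ because $10\ell^2\eta<1$. If $o\notin S$, every point of $S$ has first coordinate at least $1/\eta\geq11$. Then $\tau_S(w)\geq11w_1$, and \eqref{eq:values} gives $R_2(S)\geq11/6>T$.

Otherwise $S=\{o\}\cup p(a(Y))$ for a set $Y\subseteq A$ of size $\ell$, and
\[
 R_2(S)=\frac{11}{36}-I(p(a(Y))).
\]
If $Y$ is $r$-scattered, Lemmas~\ref{lem:corner} and~\ref{lem:gap} give
\[
 I(p(a(Y)))\geq(1-9\eta)(\ell-\ell^2\eta)\,\eps^m\geq(\ell-10\ell^2\eta)\,\eps^m,
\]
so $R_2(S)\leq T$. If it is not, they give $I(p(a(Y)))\leq(\ell-11\ell^2\eta)\,\eps^m$, so $R_2(S)>T$.

Thus some $k$-subset of $P$ meets the threshold if and only if $A$ has an $r$-scattered subset of size $\ell$. The theorem follows from Lemma~\ref{lem:source}.
\end{proof}

\begin{remark}[Size of the numbers]
Our coordinates have polynomially many bits, which is what the theorem requires. The scaffold construction of~\cite{Em3} needs only logarithmically many bits per coordinate. That restriction is not part of the theorem stated there, and the present proof does not give it.
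\end{remark}

\section{Algorithmic consequences}\label{sec:algorithms}

\paragraph{Exact selection.}
Finding a $k$-subset of minimum $R_2$ value is NP-hard as well. Given a minimizer for the instance above, one decides the source problem by checking whether its grid points are $r$-scattered.

\paragraph{Small cardinalities.}
The reduction turns a Clique instance with parameter $h$ into a selection instance with $k=4h^2+1$. Clique is W[1]-hard with parameter $h$~\cite{DF}, so Problem~\ref{prob:r2} is W[1]-hard with parameter $k$. The scaffold proof does not show this, since its $k$ counts every scaffold point. Lemmas~\ref{lem:source} and~\ref{lem:gap} alone give NP-hardness and W[1]-hardness for the three-dimensional hypervolume problem of~\cite{BCE}, which asks for $k$ anchored boxes of largest union volume.

\paragraph{Greedy selection.}
The positive result of~\cite{Em3} is independent of the hardness proof. For completeness we recall the standard argument~\cite{NWF}, which works in any dimension. Adding $p$ to a nonempty set $B$ lowers $R_2$ by $\int(\tau_B-g_p)_+\dd w$. This gain is nonnegative and can only shrink as $B$ grows, so the improvement over any baseline is monotone and submodular. For any $k$-subset $S\subseteq P$,
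\[
 \tau_B-\tau_{B\cup S}\leq\sum_{p\in S}(\tau_B-g_p)_+,
\]
so the best single addition gains at least $(R_2(B)-R_2(B\cup S))/k$. Starting from a baseline $B_0$, each greedy step therefore closes at least a $1/k$-fraction of the remaining gap to $R_2(B_0\cup S)$. After $k$ steps, at most a fraction $(1-1/k)^k\leq1/e$ of the initial gap is left. If $B_0$ is a single anchor dominated by all candidates, this is the guarantee for the $R_2$ values themselves.

\section{Conclusion}

The hardness of three-objective integral $R_2$ subset selection is already present near one corner of the weight simplex. There, improvements over a single point behave like ordinary volumes of anchored boxes, and exponential side lengths make the overlap of two boxes a function of their grid distance alone. This yields a complete reduction from Clique with one auxiliary point, and it establishes W[1]-hardness together with NP-hardness.

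\end{document}
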